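\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Margins are Insufficient for Optimal Boosting:\\ Sample Complexity Linear in the Inverse Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting turns a weak learner with a small advantage $\gamma$ into an accurate classifier. Margin theory charges a factor $\gamma^{-2}$ in the sample size for this, and so do the known efficient boosters for general weak learners. With unlimited time a factor $\gamma^{-1}$ is enough, and Blanc et al.\ (2024) asked whether this gap is inherent. We first show that it is inherent for every booster that trains its base learners on the training points, whatever margins it attains. We then give a polynomial time booster that breaks the barrier. From any weak learner that uses $k$ examples and has expected advantage $\gamma$, it obtains error $\tilde O(k^2/(\gamma m))$ with $m$ samples. The dependence on $\gamma$ and $m$ is optimal up to logarithmic factors. For weak learners that succeed with probability at least $1-\gamma/12$, the factor $k^2$ improves to $k^{3/2}$ when $k\le\gamma^{-2}$. The proof rests on a new structural fact. At a suitable local minimum of the weak learner's advantage, the effect of the training examples splits into a kernel part and a part whose variance is bounded by the margin itself.
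\end{abstract}

\section{Introduction}
A boosting algorithm is given a weak learner, whose hypotheses are only slightly better than guessing, and has to produce a classifier with small error. Schapire~\cite{Sch90} proved that this is always possible. The algorithms that followed, most notably AdaBoost~\cite{FS97}, run the weak learner on reweighted versions of the training set and let the resulting base learners vote.

The amount of data that they need is usually explained by margins. Let $\X$ be a ground set, $c:\X\to\{-1,1\}$ a target and $\D$ a distribution over $\X$. We write $\Loss_\D(f)$ for the probability that a classifier $f$ disagrees with $c$ on a point drawn from $\D$. Suppose that $f$ is the sign of a convex combination of hypotheses from a finite class $\Hs$, and that the combination has margin at least $\theta$ on each of $m$ training examples. The theory started by Schapire et al.~\cite{SFBL98} then gives, with high probability (see~\cite{GZ13}),
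\begin{equation}\label{eq:margin}
\Loss_\D(f)=O\left(\frac{\lg|\Hs|\lg m}{\theta^2m}\right).
\end{equation}
A weak learner with advantage $\gamma$ yields margins $\theta=\Omega(\gamma)$, so the sample size grows as $\gamma^{-2}$. In terms of the complexity of $\Hs$, this picture is now essentially complete~\cite{LR22,LS25,Hog26}.

Gr{\o}nlund, Kamma and Larsen~\cite{GKL20} observed that the inverse square is far too pessimistic for gradient boosting. In their refined bound, the factor $\theta^{-2}$ in~\eqref{eq:margin} is replaced by
\begin{equation}\label{eq:refined}
\max\{\sigma^2\theta^{-2},\ \theta^{-1}\},
\end{equation}
where $\sigma^2$ measures the variance of the base learners' predictions. If the variance is of the order of the margin, the inverse square becomes an inverse. They suggested that this insight might lead to better algorithms. The strongest form of that hope is a booster that pays only $\gamma^{-1}$ for \emph{every} weak learner, including those whose predictions have large variance.

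To state the question without assumptions on $\Hs$, we measure a weak learner by the number of examples it uses. Call an example $(x,y)$ \emph{correct} if $y=c(x)$. The \emph{advantage} of $h:\X\to[-1,1]$ under a distribution $P$ over examples is $\E_{(x,y)\sim P}[yh(x)]$.

\begin{definition}\label{def:weak}
Let $\W$ be a randomized algorithm that maps $k$ examples to a hypothesis $h:\X\to[-1,1]$. It is a \emph{$(k,\gamma)$-weak learner} for $c$ if, for every finitely supported distribution $P$ over correct examples, its output on $k$ independent draws from $P$ has expected advantage at least $\gamma$ under $P$. It is a \emph{confident $(k,\gamma)$-weak learner} if instead, for every such $P$, the advantage is at least $\gamma$ with probability at least $1-\gamma/12$.
\end{definition}

Boosting by resampling fits the training set with a majority of $O(\gamma^{-2}\lg m)$ hypotheses, each determined by $k$ training examples. A compression argument~\cite{Fre95,SF12} therefore gives
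\begin{equation}\label{eq:classic}
\Loss_\D(f)=\tilde O\left(\frac{k}{\gamma^2m}\right),
\end{equation}
where $\tilde O$ hides powers of $\lg m$. On the other hand, a class that has a $(k,\gamma)$-weak learner has VC-dimension $O(k/\gamma)$, so $O(k/\gamma)$ samples give small constant error if time is unlimited. This many samples may also be necessary, as is shown by a weak learner that memorizes its input on a domain of size $\Theta(k/\gamma)$. Blanc, Hayderi, Koch and Tan~\cite{BHKT24} discuss both facts and prove that an overhead of $\tilde\Omega(\gamma^{-2})$ is unavoidable for smooth boosting. For general boosting, they point out that the existing efficient algorithms all pay $\gamma^{-2}$, and they ask whether an efficient algorithm can pay $\gamma^{-1}$~\cite[Remark 2.1]{BHKT24}.

\textbf{Remark.} A weak learner is an algorithm, so it can be run on any $k$ examples. We assume nothing about its output when some of them are incorrect. If it crashes or exceeds its time bound, we take the output to be $h=0$. Each run uses fresh randomness. In running times, a call to $\W$ and an evaluation of a hypothesis count as one step each, and linear algebra over the reals is treated as exact.

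\subsection{Our contribution.}
\paragraph{A barrier for conventional boosters:}
Call a booster \emph{conventional} if it only runs the weak learner on points from its training set. This covers AdaBoost, gradient boosting, margin maximization, and majorities of any of these. A short construction shows that a conventional booster may need $\Omega(k/\gamma^2)$ samples to reach error $1/4$, even with unlimited time and an arbitrary rule for combining hypotheses. Hence no way of optimizing~\eqref{eq:margin} or~\eqref{eq:refined} over such hypotheses can improve the exponent in~\eqref{eq:classic}.

\paragraph{A new boosting algorithm:}
Our main result is a polynomial time booster that turns any $(k,\gamma)$-weak learner into a classifier with expected error
\begin{equation}\label{eq:new}
\E[\Loss_\D(f)]=\tilde O\left(\frac{k^2}{\gamma m}\right).
\end{equation}
For confident weak learners with $k\le\gamma^{-2}$, we obtain
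\begin{equation}\label{eq:newconf}
\E[\Loss_\D(f)]=\tilde O\left(\frac{k^{3/2}}{\gamma m}\right).
\end{equation}
To our knowledge, this is the first efficient booster for general weak learners whose exponent of $1/\gamma$ is below two, and the exponent one is optimal. For $k$ polylogarithmic in $1/\gamma$, the bound~\eqref{eq:new} matches the information theoretic limit up to logarithmic factors.

We do not obtain the optimal dependence on $k$. The bounds~\eqref{eq:new} and~\eqref{eq:newconf} improve on~\eqref{eq:classic} for $k\ll\gamma^{-1}$ and $k\ll\gamma^{-2}$, respectively. Thus we settle the dependence on $\gamma$ in the question of Blanc et al., but we do not determine whether $\tilde O(k/\gamma)$ samples suffice in polynomial time for all $k$.

\section{Insufficiency of conventional boosting}\label{sec:insufficient}
The obstacle is already visible for $k=1$. Let $B$ be a random antisymmetric matrix indexed by $\X$, with entries of constant size. On the input point $x$, let the weak learner return
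\[
h_x(x')=c(x')\big(2\gamma+B(x,x')\big).
\]
If $x$ and $x'$ are drawn independently from the same distribution, then $B(x,x')$ has mean zero, whatever that distribution is. So the expected advantage is always $2\gamma$, and boosting finds a voting classifier with margin $\Omega(\gamma)$ on the whole training set.

These margins are misleading. At a new point $x'$, the $m$ available hypotheses provide $m$ independent noisy measurements of $2\gamma c(x')$. No way of combining them recovers the sign unless $m=\Omega(\gamma^{-2})$. With fewer samples, the margins on the training set come from fitting $B$. Section~\ref{sec:lower} makes this precise.

The example also suggests a way out. The noise cancels once the two points exchange roles:
\[
c(x')h_x(x')+c(x)h_{x'}(x)=4\gamma .
\]
So the booster should also run the weak learner \emph{on the test point} and evaluate the result on the training set. Doing this for a general weak learner raises two difficulties. The label of the test point has to be guessed, and the weak learner may behave arbitrarily when the guess is wrong. Moreover, the symmetrized predictions may still have large variance. Our algorithm handles both by searching for a distribution on which the weak learner performs as badly as possible.

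\section{Boosting beyond margins}\label{sec:beyond}
We use the weak learner only to tell correct labels from random ones.

\begin{definition}\label{def:test}
A \emph{$(k,\gamma)$-test} for $c$ is a randomized algorithm that maps $k+1\ge2$ examples to a number in $[-1,1]$ and has the following two properties.
\begin{enumerate}
\item If the examples are drawn independently from a finitely supported distribution over correct examples, then the expected output is at least $\gamma$.
\item If the points are fixed and the labels are independent and uniform, then the expected output is $0$.
\end{enumerate}
\end{definition}

\begin{claim}\label{c:test}
A $(k,\gamma)$-weak learner yields a $(k,\gamma)$-test. A confident $(k,\gamma)$-weak learner with $k\le\gamma^{-2}$ yields a $(2k,\gamma\sqrt k/6)$-test.
\end{claim}
\begin{proof}
In both cases, run $\W$ on the first $k$ examples to get $h$. In the first case, output $yh(x)$ for the last example $(x,y)$.

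In the second case, take $2j+1$ further examples, where $j=\lfloor k/2\rfloor$. Round each value $yh(x)$ independently to a sign with the same mean, and output the majority. The second property holds by symmetry. If $h$ has advantage $a$, then the expected output is an increasing function of $a$ that vanishes at $0$. For $0\le a\le\gamma$, its derivative is
\[
(2j+1)\binom{2j}{j}4^{-j}(1-a^2)^j\ \ge\ \sqrt{k/2}\cdot\tfrac12\ \ge\ \sqrt k/3 .
\]
The expected output is thus at least $\gamma\sqrt k/3-2\cdot\gamma/12\ge\gamma\sqrt k/6$.
\end{proof}

In Section~\ref{sec:upper} we show that a $(k,\gamma)$-test suffices for error $\tilde O(k^2/(\gamma m))$. Together with Claim~\ref{c:test}, this proves both~\eqref{eq:new} and~\eqref{eq:newconf}. The classifier is randomized and reruns the algorithm for each test point. Its running time is a polynomial of large degree, which we have not tried to optimize. As usual, the expected error can be turned into a guarantee with probability $1-\delta$ by training $O(\lg(1/\delta))$ copies and selecting one on a validation set.

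\paragraph{An example.}
Let $K:\X^2\to[-1,1]$ be a similarity function with $\E[yy'K(x,x')]\ge\gamma$ whenever $(x,y)$ and $(x',y')$ are drawn independently from a distribution over correct examples. This is a $(1,\gamma)$-test. If $K$ is a positive semidefinite kernel, the condition says that the data is separable with margin $\sqrt\gamma$, and the perceptron has expected error $O(1/(\gamma m))$. For general $K$, the standard approach uses similarities to training points as features, as in the work of Balcan and Blum~\cite{BB06}, and pays $\gamma^{-2}$. Our bound recovers the perceptron's rate, up to logarithmic factors, without positive semidefiniteness or symmetry.

\paragraph{Comparison to earlier work.}
Larsen and Ritzert~\cite{LR22} show that weak to strong learning needs $\Omega(d/\gamma^2)$ samples when the base class has VC-dimension $d$. Their bound does not restrict $k$, so it is consistent with~\eqref{eq:new}. Alon et al.~\cite{AGHM21} improve on $\gamma^{-2}$, notably in the number of rounds, for base classes of small VC-dimension. We make no assumption on the base class.

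Learning from a test goes back to Vadhan~\cite{Vad17} and Kothari and Livni~\cite{KL18}. Their hybrid argument turns a $(k,\gamma)$-test into a weak learner with advantage about $\gamma/k$, after which~\eqref{eq:classic} gives $\tilde O(k^3/(\gamma^2m))$. Querying an oracle on the test point with a guessed label also appears in~\cite{HW95,DG24}. Our proof borrows discrepancy-based halving from the work on kernel coresets~\cite{PT18,DM21}, Hoeffding's decomposition~\cite{Hoe48}, and the transductive counting argument of~\cite{BL03}. The main new ingredient is Lemma~\ref{l:local}, which extracts kernel structure from an arbitrary test.

\section{Generalization Bound Proof}\label{sec:upper}
We now prove the main result.

\begin{theorem}\label{th:main}
There is a randomized algorithm with the following property. It is given $k$, $\gamma$, oracle access to a $(k,\gamma)$-test for $c$, a sample $S$ of $m\ge2$ points drawn independently from any distribution $\D$ and labeled by $c$, and a point $x$. In time polynomial in $m$ it outputs a label $f_S(x)$, and
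\[
\E[\Loss_\D(f_S)]=O\left(\frac{k^2\lg^5m}{\gamma m}\right).
\]
\end{theorem}

\textbf{Proof overview.}
We place the test point in a pool in which half of the labels are hidden. We then label the pool in rounds, in such a way that the final labeling has a short description.

In each round we regard the expected output of the test as a polynomial in its input distribution. We start from random labels on the points that remain to be labeled, and we decrease the polynomial by local moves, with a small reward for shifting mass to correct examples. Since the test has advantage $\gamma$ on correct examples, the search gets stuck while some mass is still on random labels. The gradient at that point is essentially nonnegative on all known examples and negative on average on randomly labeled ones. So examples with a clearly negative gradient can be ruled out.

For constant $k$, there is a scale $M$ at which this rules out a $\tilde\Omega(\gamma/M)$ fraction of the remaining examples. Describing the gradient to accuracy $M$ by sampling takes $M^{-2}$ examples, which leads back to $\gamma^{-2}$ when $M=\gamma$. We show that $\tilde O(M^{-1})$ examples suffice. The reason is that large variance would give the search a further move. What remains is a kernel part, which a low discrepancy sample approximates to accuracy $\tilde O(1/s)$ with $s$ examples, and a part whose variance is bounded by the gradient itself. The gradient plays the role of a margin, and this last part is in the favorable regime of~\eqref{eq:refined}.

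\subsection{The algorithm}
Let $n\in\{m,m+1\}$ be even and let $L=\lg n$. We may assume that $n\ge k^2/\gamma$ and that $n$ exceeds a large constant, since otherwise the theorem is trivial.

Choose a uniformly random set $I\subset[n]$ of size $n/2$ and a uniformly random index $i^*\notin I$. Form a \emph{pool} $x_1,\dots,x_n$ by placing the test point at position $i^*$ and $n-1$ training points at the other positions. From now on, the algorithm uses only the pool, the set $I$ and the labels on $I$. Let
\[
Z=[n]\times\{-1,1\},\qquad Z^+=\{(i,c(x_i)):i\in I\},
\]
where $(i,y)$ stands for the example $(x_i,y)$.

The algorithm maintains the set $U\subseteq[n]$ of positions to which it has not yet assigned a label. Initially $U=[n]$. Let $w$ be the uniform distribution over $U\times\{-1,1\}$, let $\star$ be a new symbol, and put $r=k+1$. Define $F:(Z\cup\{\star\})^r\to[-1,1]$ as follows. Replace every $\star$ among the arguments by an independent draw from $w$, permute the arguments randomly, and let $\phi$ be the output of the test on them. Then set
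\[
F(a_1,\dots,a_r)=\tfrac12\,\E[\phi]+\frac{\gamma}{4r}\,|\{j:a_j=\star\}| .
\]
The function $F$ is symmetric and is determined by the pool and $U$. We extend it multilinearly to signed measures and identify each element with the point mass on it. We write $P^j$ for $j$ arguments equal to $P$, and $F(P)$ for $F(P^r)$.

By sampling, we can estimate $F$ at any given distributions to within any inverse polynomial in $n$, in polynomial time and with failure probability $2^{-n}$. We make polynomially many such estimates and assume below that they all succeed.

Let $q\ge2$ be a power of two. A \emph{sketch of level $q$} consists of a multiset $Q$ of $kq$ elements of $Z\cup\{\star\}$, together with $\Theta(L)$ arrays of such elements, each with $k$ rows and $q$ columns. We identify a multiset with the uniform distribution over it. For $z\in Z$, put
\begin{equation}\label{eq:G}
G_z(a_1,\dots,a_k)=\sum_{j=1}^kF(z,a_1,\dots,a_{j-1},Q,a_{j+1},\dots,a_k)-(k-1)F(z,a_1,\dots,a_k).
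\end{equation}
The \emph{value} of an array at $z$ is the mean of $G_z(a_1,\dots,a_k)$ when each $a_j$ is chosen independently and uniformly from row $j$. The \emph{score} of $z$ is the median of the values of the arrays, each estimated to within $1/q$.

Given a sketch, let $z^\circ$ be an element of $Z^+$ of smallest score. An example is \emph{eliminated} if its score is strictly smaller than that of $z^\circ$. In particular, no element of $Z^+$ is eliminated.

\begin{lemma}\label{l:round}
For every pool, every $I$ and every nonempty $U$, we can find in polynomial time, with probability at least $1-n^{-2}$, a sketch of some level $q$ whose eliminated examples have $w$-measure $\Omega(\gamma q/(kL^2))$.
\end{lemma}

In each round, the algorithm finds such a sketch. Every $i\in U$ for which $(i,1)$ or $(i,-1)$ is eliminated receives the label with the larger score, with ties going to $1$, and is removed from $U$. If a round fails to deliver the measure stated in the lemma, the algorithm aborts and assigns arbitrary labels. The output is the label assigned to $i^*$. We first show that the lemma gives the theorem.

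\begin{proof}[Proof of Theorem~\ref{th:main}]
There are at most $n$ rounds, so the algorithm aborts with probability at most $1/n$. Suppose that it does not abort. Since no element of $Z^+$ is eliminated, the final labeling is correct on $I$.

Let round $t$ use level $q_t$ and remove a fraction $\rho_t$ of the current set $U$. Then $\rho_t=\Omega(\gamma q_t/(kL^2))$ and $\sum_t\rho_t\le\sum_{j\le n}1/j=O(L)$. The level, the sketch and $z^\circ$ can be written with $O(kq_tL^2)$ bits. So all rounds together can be written with at most
\[
\ell=O(k^2L^5/\gamma)
\]
bits.

Imagine that the randomness used for computing scores, including that of the test, is drawn in advance, separately for every possible set $U$ and sketch. None of it is used twice, because $U$ shrinks in every round. Condition on this randomness and on the pool. The final labeling is then determined by the bits above, so it belongs to a fixed family of at most $2^{\ell+1}$ labelings.

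The points of the pool are independent and identically distributed, so $I$ is still uniform after the conditioning. A fixed labeling with at least $j$ errors is correct on $I$ with probability at most $2^{-j}$. By a union bound, with probability at least $1-1/n$, every labeling in the family that is correct on $I$ has at most $\ell+L+2$ errors. The expected number of errors on the pool is therefore $O(\ell)$.

Finally, given the pool, $I$ and the entire run, the index $i^*$ is uniform among the $n/2$ positions outside $I$. The probability of an error on the test point is thus $O(\ell/n)$.
\end{proof}

\subsection{Variance at a local minimum}
For the rest of the section, fix the pool, $I$ and $U$. Let $\A=Z^+\cup\{\star\}$, so that $|\A|\le n$. For a distribution $P$ over $\A$ and for $z,a\in Z\cup\{\star\}$, define
\[
u_P(z)=F(z,P^k)-F(P),\qquad \kappa(z,a)=F(z-P,\,a-P,\,P^{k-1}).
\]
Up to scaling, these are the gradient and the Hessian of $F$ at $P$. We write $u=u_P$ and $\kappa_z=\kappa(z,\cdot)$. Then $|u|\le2$, $|\kappa|\le4$, $\E_Pu=\E_P\kappa_z=0$ and
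\begin{equation}\label{eq:expand}
F(z,a,P^{k-1})=F(P)+u(z)+u(a)+\kappa(z,a).
\end{equation}
For a function of independent variables, the variances of its conditional expectations given single variables sum to at most its variance. Applied to $F(z,\cdot)$ and to $F$, this gives $\E_P(\kappa_z+u)^2\le1/k$ and $\E_Pu^2\le1/r$. Hence
\begin{equation}\label{eq:bessel}
\E_P\kappa_z^2\le4/k .
\end{equation}

\begin{lemma}\label{l:local}
In polynomial time we can find a distribution $P$ over $\A$ with $F(P)\le F(\star)$, and vectors $v_a,g_a$ for $a\in\A$ with $\|v_a\|\le5$, $\|g_a\|\le4$ and $\E_Pv=0$, such that the following holds. For every $z\in\A$, the function $b_z(a)=\kappa(z,a)-\langle g_z,v_a\rangle$ satisfies
\[
k\,\E_Pb_z^2\le72\big(u(z)+n^{-3}\big).
\]
In particular, $u(z)\ge-n^{-3}$.
\end{lemma}

We begin with three Taylor estimates. For $\xi:\A\to[-1,1]$ with $\E_P\xi=0$, let $P_\xi$ be the distribution $(1+\xi)P$, and let $\kappa[\xi]=\E_{a,a'\sim P}[\xi(a)\kappa(a,a')\xi(a')]$.

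\begin{claim}\label{c:taylor}
If $t=r\,\E_P\xi^2\le1/4$, then for every $z\in\A$,
\begin{align}
F(P_\xi)+F(P_{-\xi})-2F(P)&\le rk\,\kappa[\xi]+3t^2,\label{eq:t1}\\
u_{P_\xi}(z)&\le u(z)+k\,\E_P[\xi\kappa_z]-\E_P[\xi u]+4t.\label{eq:t2}
\end{align}
Moreover, for every distribution $R$ over $\A$ and every $\alpha\in[0,1]$,
\begin{equation}\label{eq:t3}
F((1-\alpha)R+\alpha z)\le F(R)+r\alpha\,u_R(z)+2r^2\alpha^2 .
\end{equation}
\end{claim}
\begin{proof}
We have $F(P_\xi)=\sum_{j=0}^rT_j$, where
\[
T_j=\E_{a_1,\dots,a_r\sim P}\Big[F(a_1,\dots,a_r)\sum_{|J|=j}\ \prod_{i\in J}\xi(a_i)\Big].
\]
The products for different sets $J\subseteq[r]$ are orthogonal, so Cauchy--Schwarz gives $|T_j|\le t^{j/2}$. Also $T_0=F(P)$, $T_1=r\,\E_P[\xi u]$ and $T_2=\binom r2\kappa[\xi]$. The odd terms change sign with $\xi$, and $2t^2/(1-t)\le3t^2$. This proves~\eqref{eq:t1}.

Since $\sum_{j\ge2}t^{j/2}\le2t$, we have $F(P_\xi)\ge F(P)+r\,\E_P[\xi u]-2t$. The same expansion for $F(z,\cdot)$, together with~\eqref{eq:expand}, gives $F(z,P_\xi^k)\le F(z,P^k)+k\,\E_P[\xi(\kappa_z+u)]+2t$. Subtracting proves~\eqref{eq:t2}.

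As a function of $\alpha$, the left side of~\eqref{eq:t3} has derivative $ru_R(z)$ at $0$ and second derivative at most $4r^2$. This proves~\eqref{eq:t3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:local}]
Let $\eta=n^{-11}$ and start from $P=\star$. In each iteration we form a polynomial size list of candidate distributions, and we estimate $F$ at $P$ and at every candidate to within $\eta^8/2$. If some candidate appears smaller than $P$ by at least $2\eta^8$, we move to it. Otherwise we stop. Every move decreases $F$ by at least $\eta^8$, so there are polynomially many iterations. When we stop,
\begin{equation}\label{eq:stop}
F(P')\ge F(P)-3\eta^8\qquad\text{for every candidate }P'.
\end{equation}

To form the candidates, compute a symmetric matrix $\hat\kappa$ on $\A^2$ with $|\hat\kappa-\kappa|\le\eta/(2n)$ and $\E_P\hat\kappa_z=0$ for all $z$. This is done by estimating the entries and then centering the rows and columns. Let $\A'=\{a:P(a)\ge\eta\}$. There are two cases.

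\emph{Case 1: the restriction of $\hat\kappa$ to $\A'$ has a unit eigenvector $e$ with eigenvalue below $-\eta$.} Put
\[
\xi(a)=\eta^3\Big(\frac{e_a}{P(a)}-\sum_{a'\in\A'}e_{a'}\Big),
\]
where the first term is $0$ outside $\A'$. The candidates are $P_\xi$ and $P_{-\xi}$. We have $\E_P\xi=0$, $|\xi|\le2\eta^2$ and $\kappa[\xi]=\eta^6e^\top\kappa e\le-\eta^7/2$. So the right side of~\eqref{eq:t1} is at most $-rk\eta^7/2+48r^2\eta^8\le-\eta^7/2$. This is incompatible with~\eqref{eq:stop}, so the search never stops in this case.

\emph{Case 2: there is no such eigenvector.} Then the restriction of $\hat\kappa$ to $\A'$, with $\eta$ added to its diagonal, is the Gram matrix of vectors $v'_a$ of norm at most $5/2$. Set $v'_a=0$ outside $\A'$, and let $v=v'-\E_Pv'$. The set $\A\setminus\A'$ has probability at most $n\eta$. Hence every $\xi:\A\to[-1,1]$ with mean zero satisfies
\begin{equation}\label{eq:gram}
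\kappa[\xi]\le\|\E_P[\xi v]\|^2+9n\eta .
\end{equation}

For each $z\in\A$, let $g_z$ minimize $\E_P(\hat\kappa_z-\langle g,v\rangle)^2$ over $\|g\|\le4$. Put
\[
\hat b_z=\hat\kappa_z-\langle g_z,v\rangle,\qquad \xi_z=-\hat b_z/36 .
\]
Then $\E_P\xi_z=0$, and $|\xi_z|\le1$ because $|\hat b_z|\le25$. Comparing with $g=0$ and using~\eqref{eq:bessel} gives $\E_P\hat b_z^2\le9/k$, so Claim~\ref{c:taylor} applies to $\xi_z$. The candidates are the distributions
\[
(1-\alpha)P_\xi+\alpha z,\qquad z\in\A,\quad \xi\in\{0,\xi_z,-\xi_z\},\quad \alpha\in\{0,\eta,2\eta,\dots,1\}.
\]

Suppose now that the search has stopped. Fix $z\in\A$, and write $\xi=\xi_z$ and $t=r\,\E_P\xi^2$. For $R\in\{P,P_\xi\}$, let $d_R=\max\{0,-u_R(z)\}$. Apply~\eqref{eq:t3} with $\alpha$ the grid point closest to $d_R/(4r)$. Together with~\eqref{eq:stop}, this gives
\begin{equation}\label{eq:descent}
d_R^2\le8\big(F(R)-F(P)\big)+24\eta^8+16r^2\eta^2\le8\big(F(R)-F(P)\big)+\eta .
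\end{equation}
Taking $R=P$ shows that $u\ge-\sqrt\eta$ on $\A$. As $\E_Pu=0$, it follows that $\E_P|u|\le2\sqrt\eta$.

Next, $P_{-\xi}$ is a candidate. So~\eqref{eq:t1}, \eqref{eq:stop}, \eqref{eq:gram} and $r\le2k$ give
\[
F(P_\xi)-F(P)\le2k^2\|\E_P[\xi v]\|^2+3t^2+18n^3\eta+3\eta^8 .
\]
Inserting this in~\eqref{eq:descent} with $R=P_\xi$ and taking square roots, we get
\[
-u_{P_\xi}(z)\le4k\|\E_P[\xi v]\|+5t+13n^{-4}.
\]
Adding~\eqref{eq:t2} and replacing $\kappa_z$ by $\hat\kappa_z$ yields
\begin{equation}\label{eq:key}
0\le u(z)+k\,\E_P[\xi\hat\kappa_z]+4k\|\E_P[\xi v]\|+9t+16n^{-4}.
\end{equation}

The optimality condition for $g_z$ says that it maximizes $\langle g,\E_P[\hat b_zv]\rangle$ over $\|g\|\le4$. Hence $\langle g_z,\E_P[\xi v]\rangle=-4\|\E_P[\xi v]\|$, and therefore
\[
\E_P[\xi\hat\kappa_z]=-\tfrac1{36}\E_P\hat b_z^2-4\|\E_P[\xi v]\| .
\]
The norm terms in~\eqref{eq:key} thus cancel. Since $9t\le\frac{k}{72}\E_P\hat b_z^2$, what remains is
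\[
\tfrac k{72}\,\E_P\hat b_z^2\le u(z)+16n^{-4}.
\]
Finally, $|b_z^2-\hat b_z^2|\le25\eta/n$, and the lemma follows.
\end{proof}

From now on, $P$ is the distribution of Lemma~\ref{l:local}. The next claim is the only place where we use the two properties of a test. Let $\beta=\gamma/(8r)$, and note that $\beta\ge1/(16n)$.

\begin{claim}\label{c:gap}
$\E_{z\sim w}[u(z)]\le-\beta$.
\end{claim}
\begin{proof}
By Definition~\ref{def:test}, $F(\star)=\gamma/4$, while $F(P')\ge\gamma/2$ for every distribution $P'$ over $Z^+$. Some such $P'$ is within total variation distance $P(\star)$ of $P$. Hence $\gamma/4\le F(P')-F(P)\le2rP(\star)$, that is, $P(\star)\ge\beta$.

Since $\E_Pu=0$ and $u\ge-n^{-3}$ on $Z^+$, we get $u(\star)\le n^{-3}/\beta\le\beta$. By the definition of $F$, we have $u(\star)=\E_wu+2\beta$.
\end{proof}

\subsection{Sketching the gradient}
Let $q_0$ be a power of two in $[n^4,2n^4)$. Round $P$ to a multiset $Q_{q_0}$ of $kq_0$ elements of $\A$, with $\|Q_{q_0}-P\|_1\le n/(kq_0)$. We repeatedly split the current multiset into two halves of equal size and keep one of them. This gives multisets $Q_q$ of size $kq$ for $q=q_0,q_0/2,\dots,2$. Define
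\[
u_q(z)=u(z)+k\,\E_{Q_q}\kappa_z .
\]
We need two lemmas, which are proved in the appendix. The first says that the halves are as good as random samples for general functions, and much better for linear functions of $v$.

\begin{lemma}\label{l:halving}
There is a randomized polynomial time splitting procedure with the following property. Fix a map $\psi$ from $\A$ to a Euclidean space with $\|\psi\|\le D$ everywhere, and a vector $g$ with $\|g\|\le4$. For any rule that chooses which half to keep, with probability at least $1-n^{-10}$, all levels $q\le n^2$ satisfy
\[
\|\E_{Q_q}\psi-\E_P\psi\|=O\left(\sqrt{\frac{L\,\E_P\|\psi\|^2}{kq}}+\frac{DL}{kq}\right),\qquad
|\E_{Q_q}\langle g,v\rangle|=O\left(\frac L{kq}\right).
\]
\end{lemma}

The function $u_q$ still depends on $P$, which has no short description. The second lemma removes this dependence. It works because the first order sampling errors cancel in~\eqref{eq:G}.

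\begin{lemma}\label{l:array}
With probability at least $1-n^{-8}$ over the splits, the following holds for all levels $q\le n^2$ and all $z\in Z$. Take $Q=Q_q$ and fill a $k\times q$ array with independent draws from $P$. Then the value of the array at $z$ has mean $u_q(z)+\tau_q$ and standard deviation $O(L/q)$, where $\tau_q$ does not depend on $z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:round}]
For each level $q\le n^2$, form a sketch from $Q_q$ and $\Theta(L)$ independent arrays drawn from $P$. Let $M_q=C_1L/q$ for a large constant $C_1$. We claim that, whichever halves are kept, the following statements hold with probability at least $1-n^{-3}$ for all levels $q\le n^2$.
\begin{enumerate}
\item[(a)] $u_q(z)\ge-M_q$ for all $z\in Z^+$.
\item[(b)] $u_2(z)\ge-M_2$ for all $z\in Z$.
\item[(c)] The level $q$ score of every $z\in Z$ is within $M_q$ of $u_q(z)+\tau_q$.
\end{enumerate}

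For (a), write $\kappa_z=\langle g_z,v\rangle+b_z$, where $\E_Pb_z=0$ and $|b_z|\le24$. By Lemmas~\ref{l:local} and~\ref{l:halving},
\[
u_q(z)\ge u(z)-O\left(\sqrt{\frac{L\,(u(z)+n^{-3})}{q}}+\frac Lq\right)\ge-n^{-3}-O\left(\frac Lq\right),
\]
where the last step is the inequality of arithmetic and geometric means. For (b), apply Lemma~\ref{l:halving} to $\kappa_z$ and use~\eqref{eq:bessel}, which gives $|u_2(z)|=O(L)$. For (c), Lemma~\ref{l:array} and Chebyshev's inequality show that each array has error $O(L/q)$ with probability at least $3/4$. The median of $\Theta(L)$ arrays then has error $O(L/q)$ with probability at least $1-n^{-6}$. A union bound proves the claim.

By (a) and (c), the score of $z^\circ$ is at least $\tau_q-2M_q$. By (c) again, the level $q$ sketch eliminates every $z$ with $u_q(z)<-3M_q$. It thus suffices to find a level at which
\[
p_q=\Pr_{z\sim w}[u_q(z)<-3M_q]
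\]
is large. To this end, write $x_+=\max\{x,0\}$ and consider, for all levels $q\le q_0$,
\[
\Lambda_q=\E_{z\sim w}\big[(-u_q(z)-3M_q)_+\big].
\]
When splitting $Q_q$, we keep the half that gives the larger value of $\Lambda_{q/2}$, up to an estimation error of $n^{-3}$. The function $u_q$ is the average of the two possible functions $u_{q/2}$, and $M_{q/2}=2M_q$. So by convexity,
\[
\Lambda_{q/2}+n^{-3}\ \ge\ \E_w\big[(-u_q-6M_q)_+\big]\ \ge\ \Lambda_q-3M_qp_q .
\]

At the first level we have $|u_{q_0}-u|\le4n^{-3}$, so Claim~\ref{c:gap} gives $\Lambda_{q_0}\ge\beta-O(n^{-3})$. At the last level, (b) gives $\Lambda_2=0$. Summing over the levels, we obtain
\[
\sum_q3M_qp_q\ge\beta-O(Ln^{-3}).
\]
The levels $q>n^2$ contribute $O(Ln^{-2})$ to the sum, while $\beta\ge1/(16n)$. The remaining levels, of which there are at most $2L$, therefore contribute at least $\beta/2$. One of them has
\[
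p_q\ge\frac{\beta}{12LM_q}=\Omega\left(\frac{\gamma q}{kL^2}\right).
\]
We compute the scores for all levels $q\le n^2$ and return the sketch with the largest ratio of eliminated measure to level. This proves Lemma~\ref{l:round}, and with it Theorem~\ref{th:main}.
\end{proof}

\section{Generalization lower bound}\label{sec:lower}
We now prove the barrier described in Section~\ref{sec:insufficient}. A conventional booster may call the weak learner any number of times on sequences of training points, with any labels, and may evaluate the returned hypotheses anywhere. Its running time is unrestricted.

\begin{theorem}\label{th:lower}
For every $k\ge1$ and $\gamma\in(0,1/4]$, there are a finite set $\X$ and a distribution $\D$ over $\X$ such that the following holds. For every conventional booster and every $m\le k/(1000\gamma^2)$, there are a target $c$ and a $(k,\gamma)$-weak learner for $c$ on which the booster, given $m$ samples, has expected error greater than $1/4$.
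\end{theorem}

Theorem~\ref{th:main} applies to the same weak learners. For constant $k$, conventional boosting is therefore worse than our algorithm by a factor $\tilde\Omega(1/\gamma)$ in the sample size.

\begin{proof}
Let $\X$ consist of $k$ blocks of $\lceil\gamma^{-2}\rceil$ points each, and let $\D$ be uniform. We choose the target and the weak learner at random. Let $c$ be uniformly random. For each unordered pair of distinct points $x,x'$ in the same block, draw $B(x,x')$ independently with density $\mu(t)=2\cos^2(\pi t)$ on $[-1/2,1/2]$. Set $B(x',x)=-B(x,x')$ and $B(x,x)=0$. For $x,x'$ in the same block, put
\[
h_x(x')=c(x')\big(2\gamma+B(x,x')\big)\in[-1,1].
\]
The weak learner ignores the labels of its input. Its hypothesis takes the value $h_x(x')$ at $x'$, where $x$ is the first input point in the block of $x'$. If there is no such point, the value is $0$.

Consider a distribution over correct examples that gives mass $p_j$ to block $j$. Given that the input meets block $j$ and that the evaluation point lies in it, the points $x$ and $x'$ are independent and identically distributed. So $B(x,x')$ has mean zero for every fixed $B$. Since $p(1-p)^k\le1/(ek)$, the expected advantage is
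\[
2\gamma\sum_{j=1}^kp_j\big(1-(1-p_j)^k\big)\ge2\gamma(1-1/e)\ge\gamma .
\]
Thus we always have a $(k,\gamma)$-weak learner.

Give the booster the functions $h_x$ for all training points $x$. These determine the answers to all calls it may make. Fix the training points and a test point $x'$ that is not among them, and let $s$ be the number of distinct training points in the block of $x'$. The booster sees $s$ values $h_x(x')$. Given $c(x')$, they are independent with density $\mu(\cdot-2\gamma c(x'))$. Everything else that it sees is independent of these values and of $c(x')$.

The two possible densities satisfy
\[
\int\Big(\sqrt{\mu(t-2\gamma)}-\sqrt{\mu(t+2\gamma)}\Big)^2dt\le(4\gamma)^2\int\big((\sqrt\mu)'\big)^2=16\pi^2\gamma^2 .
\]
This squared Hellinger distance is subadditive over independent observations, and its square root bounds the total variation distance. The booster therefore errs on $x'$ with probability at least $1/2-2\pi\gamma\sqrt s$.

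A random test point is a training point with probability at most $1/1000$, and $\E[s]\le m/k$. The expected error is thus at least
\[
\frac12-\frac1{2000}-\frac{2\pi}{\sqrt{1000}}>\frac14 .
\]
Some fixed choice of $c$ and $B$ attains this bound.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{l:halving}}
We use the Gram--Schmidt walk of Bansal, Dadush, Garg and Lovett.

\begin{theorem}[{\cite[Theorem 1.3]{BDGL18}}]\label{th:gsw}
There is a randomized polynomial time algorithm that, given vectors $y_1,\dots,y_N$ of Euclidean norm at most $1$, outputs signs $\sigma\in\{-1,1\}^N$ such that $\E\exp\langle\lambda,\sum_i\sigma_iy_i\rangle\le\exp(20\|\lambda\|^2)$ for every vector $\lambda$.
\end{theorem}

To split a multiset $Q$ of size $s$, arrange its elements in pairs $(a_i,a_i')$ for $i\le s/2$. Apply Theorem~\ref{th:gsw} to the vectors
\[
y_i=\tfrac1{\sqrt2}\big((v_{a_i}-v_{a_i'})/10,\ \mathbf e_i\big),
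\]
where $\mathbf e_i$ is the $i$th standard basis vector of $\mathbb R^{s/2}$. The half $Q^+$ receives $a_i$ if $\sigma_i=1$ and $a_i'$ otherwise, and $Q^-$ receives the remaining elements. For every map $\psi$,
\begin{equation}\label{eq:halves}
\E_{Q^\pm}\psi-\E_Q\psi=\pm\frac1s\sum_i\sigma_i\psi_i,\qquad\text{where }\psi_i=\psi(a_i)-\psi(a_i').
\end{equation}
The bounds below therefore hold for both halves at once. Each bound for a single split holds with probability at least $1-n^{-12}$, conditionally on all earlier splits and choices. We use three such bounds for each of the $O(L)$ splits, and a union bound gives the probability in the lemma.

First, choosing $\lambda$ in the first group of coordinates shows that $\sum_i\sigma_i\langle g,v_{a_i}-v_{a_i'}\rangle$ is subgaussian with a constant parameter. So one split changes the mean of $\langle g,v\rangle$ by $O(\sqrt L/s)$. These changes form a geometric series. The initial rounding contributes at most $20n/(kq_0)$, and $\E_Pv=0$. This proves the second bound of the lemma.

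Next, choosing $\lambda$ in the second group of coordinates shows that there is a constant $C$ with $\E\exp(\langle x,\sigma\rangle^2/C)\le2$ for all unit vectors $x$. Diagonalizing the Gram matrix of the $\psi_i$ writes $\|\sum_i\sigma_i\psi_i\|^2/\sum_i\|\psi_i\|^2$ as a convex combination of such squares $\langle x,\sigma\rangle^2$. By Jensen's and Markov's inequalities,
\[
\Big\|\sum_i\sigma_i\psi_i\Big\|^2=O\Big(L\sum_i\|\psi_i\|^2\Big).
\]
Let $V_q=(\E_{Q_q}\|\psi\|^2)^{1/2}$. At level $q$ we have $s=kq$ and $\sum_i\|\psi_i\|^2\le2sV_q^2$, so~\eqref{eq:halves} gives
\begin{equation}\label{eq:onestep}
\|\E_{Q_{q/2}}\psi-\E_{Q_q}\psi\|=O\big(V_q\sqrt{L/(kq)}\big).
\end{equation}

Apply the same bound to the scalar function $\|\psi\|^2$, whose second moment under $Q_q$ is at most $D^2V_q^2$. This gives $V_{q/2}^2\le V_q^2+O(DV_q\sqrt{L/(kq)})$, and hence
\[
V_{q/2}\le V_q+O\big(D\sqrt{L/(kq)}\big).
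\]
Now fix a level $q\le n^2$ and let $V=(\E_P\|\psi\|^2)^{1/2}$. The initial rounding has $\ell_1$ error at most $n/(kq_0)\le1/(kq)$. So it changes the mean of $\psi$ by at most $D/(kq)$, and $V_{q_0}\le V+D/\sqrt{kq}$. Summing a geometric series gives $V_{q'}\le V+O(D\sqrt{L/(kq)})$ for all levels $q'\ge q$. Summing~\eqref{eq:onestep} over the levels above $q$ now proves the first bound of the lemma. \qed

\section{Proof of Lemma~\ref{l:array}}
Fix $z$ and $q$, and write $Q=Q_q$. By~\eqref{eq:G} and~\eqref{eq:expand}, the mean value of the array is
\[
kF(z,Q,P^{k-1})-(k-1)F(z,P^k)=u_q(z)+F(P)+k\,\E_Qu .
\]
So we may take $\tau_q=F(P)+k\,\E_Qu$.

For the variance we use Hoeffding's decomposition. For $0\le j\le k$, let
\[
H_j(a_1,\dots,a_j)=F(z,\,a_1-P,\dots,a_j-P,\,P^{k-j}),
\]
and put $H_{k+1}=0$. Each $H_j$ is symmetric and has mean zero under $P$ in each argument. By multilinearity,
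\[
F(z,a_1,\dots,a_k)=\sum_{J\subseteq[k]}H_{|J|}(a_J).
\]
The summands are orthogonal under $P^k$. With norms taken in $L^2(P^j)$, the weights $W_j=\binom kj\|H_j\|^2$ therefore sum to at most $1$. Substituting the decomposition in~\eqref{eq:G} gives
\[
G_z(a_1,\dots,a_k)=\sum_{J\subseteq[k]}\Big[(1-|J|)\,H_{|J|}(a_J)+(k-|J|)\,\E_{a\sim Q}H_{|J|+1}(a_J,a)\Big].
\]

The term for $J$ has mean zero in each of its arguments. In the value of the array, it is averaged over $q^{|J|}$ choices of entries, and all these evaluations, for all nonempty $J$, are pairwise uncorrelated. The variance of the value is thus at most
\begin{equation}\label{eq:variance}
2\sum_{j\ge2}(j-1)^2q^{-j}W_j+2\|\E_Q\psi\|^2,
\end{equation}
where $\psi$ maps $\A$ to the direct sum of the spaces $L^2(P^j)$, $1\le j<k$, by
\[
\psi(a)=\left((k-j)\binom kj^{1/2}q^{-j/2}\,H_{j+1}(\cdot,a)\right)_{1\le j<k}.
\]
Since $q\ge2$, the first term of~\eqref{eq:variance} is $O(q^{-2})$.

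For the second term, note that $\E_P\psi=0$ and that $\psi$ does not depend on the splits. The identity $(k-j)\binom kj=(j+1)\binom k{j+1}$ gives
\[
\E_P\|\psi\|^2=\sum_{1\le j<k}(k-j)(j+1)q^{-j}W_{j+1}\le\frac{2k}q .
\]
The identity $(k-j)\binom kj=k\binom{k-1}j$ gives, for every $a\in\A$,
\[
\|\psi(a)\|^2\le\frac{k^2}q\sum_{j=0}^{k-1}\binom{k-1}j\|H_{j+1}(\cdot,a)\|^2=\frac{k^2}q\,\|F(z,a-P,\cdot)\|^2\le\frac{4k^2}q .
\]
By Lemma~\ref{l:halving}, with probability at least $1-n^{-10}$,
\[
\|\E_Q\psi\|=O\left(\frac{\sqrt L}q+\frac L{q^{3/2}}\right)=O\left(\frac Lq\right).
\]
A union bound over the $O(nL)$ pairs $(z,q)$ completes the proof. \qed

\end{document}
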